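# Sharp limits of subsampling across models in functional quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subsample is most useful when many models can be fitted to it. We determine how well $r$ weighted observations out of $n$ can reproduce the full data fits of functional linear quantile regression, simultaneously for all convex penalties and constraints. The curves have independent bounded scores and eigenvalues of order $j^{-a}$ with $a>1$, and the fits lie in a Sobolev ball of order $d>1$ in the eigenbasis. The conditional density of the response is bounded, and is bounded away from zero over the range of the fits. If $r=o(n)$ and $n$ is at most polynomial in $r$, the smallest worst-case integrated squared error has exact order
$$r^{-2d/(2d+a+1)}(\log r)^{-d}.$$
The lower bound covers all choices of points and nonnegative weights, including those that use every response. It is attained by a uniform subsample with calibrated weights. For non-informative schemes, which include the A- and L-optimal schemes of Yan, Li and Niu, the best order is $r^{-2d/(2d+a+1)}$, and uniform sampling already attains it.

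## 1 Introduction

Records of whole curves, such as daily pollution profiles, now arrive in very large numbers. Quantile regression on these curves is costly, and it is seldom run only once: the analyst changes the basis, the penalty, the constraints and the quantile level. It is therefore attractive to reduce the data to one small weighted subsample and to fit every model on it.

Two lines of work study such reductions. The first chooses sampling probabilities that minimize an asymptotic variance. Wang et al. (2018) did this for logistic regression, and Wang and Ma (2021) and Ai et al. (2021) for quantile regression. These probabilities are optimal within inverse probability weighting. For vector covariates, Kolossov et al. (2023) showed that other weights can do better, and Su et al. (2023) gained efficiency from full data moments.

The second line asks for the best weighted subset for an entire family of losses. For the absolute loss in $\mathbb R^{p+1}$ with $p$ fixed, the optimal worst-case uniform error with $r$ points has order $r^{-1/2-3/(2p)}$ (Bourgain et al., 1989; Matoušek, 1996; Siegel, 2023). Li et al. (2021) and Reis and Rothvoss (2026) studied the dependence on the dimension, and Alishahi et al. (2026) obtained dimension-free sampling bounds for regularized classification. The extra exponent $3/(2p)$ vanishes as $p$ grows, and these results do not say what gain remains for curves.

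For functional covariates, Hall and Horowitz (2007) and Kato (2012) found the full data minimax rates for mean and quantile regression. Liu et al. (2021) and He and Yan (2022) proposed sampling probabilities for functional mean regression, and Vayness and Sangnier (2026) treated kernel methods. Yan et al. (2022) derived A- and L-optimal probabilities for functional quantile regression. Their probabilities are non-informative, that is, free of the responses, and they point out that the subsample can consequently be reused for different models. To our knowledge, the best accuracy that a subsample can deliver under such reuse has not been determined.

We determine it up to constants, under Assumptions 1–3 below. These require independent bounded scores with eigenvalues of order $j^{-a}$, two-sided density bounds, and a data set of polynomial size. Fits are restricted to a Sobolev ball of order $d$. The error is the squared $L^2$ distance between the subsample fit and the full data fit, maximized over convex penalties and constraints.

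* No non-informative scheme improves on the order $r^{-2d/(2d+a+1)}$ of uniform sampling.
* Weights that use the responses improve this order by the factor $(\log r)^d$.
* No weighted subsample improves it further. Under a nonzero linear model with errors independent of the curves, and for slightly larger $n$, this remains true even if only quadratic penalties on at most two basis functions are considered.

The limit depends on the loss. For least squares with an integrable response, a polynomial improvement is possible.

The proofs use several known ideas. Bounding discrepancy from below through high harmonics goes back at least to Bourgain et al. (1989); see also Li et al. (2021). We use the Hermite version, with entrywise powers of a Gram matrix as in Oymak and Soltanolkotabi (2020), and a noise sensitivity estimate of the kind found in O'Donnell (2014). Our weights are calibration weights (Deville and Särndal, 1992), closely related to control variates (Oates et al., 2017; Portier and Segers, 2019). Tensor expansions of analytic losses appear in Karnin and Liberty (2019). What is new is the exact scale at which the jump of the quantile score can be resolved for curves, and its effect on the fitted slope.

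Section 2 sets up the problem. Section 3 gives the lower bounds, the optimal weights and the result on non-informative schemes. Section 4 treats least squares, and Section 5 discusses limitations. The Appendix contains the proofs.

## 2 Model and Estimation

### 2.1 Functional quantile regression

Let $z_i=(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in L^2[0,1]\times\mathbb R$, and write $\langle x,\beta\rangle=\int_0^1x(t)\beta(t)\,\mathrm dt$. The functional linear quantile model is
$$Y=\langle X,\beta_0\rangle+\epsilon,\qquad \mathrm P(\epsilon<0\mid X)=\tau. \tag{1}$$
Only Theorem 2 requires (1) to hold.

Fix an orthonormal basis $\{\phi_j\}$ of $L^2[0,1]$ and a number $d>1$. With $\beta_j=\langle\beta,\phi_j\rangle$, slopes are fitted within the compact set
$$\Theta=\Big\{\beta:\ \|\beta\|_d^2:=\sum_{j\ge1}j^{2d}\beta_j^2\le1\Big\}.$$

### 2.2 Full data and subsample estimation

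A *subsample of size $r$* is a vector $w\in[0,\infty)^n$ with at most $r$ nonzero entries. It may depend on the data in any way. With $\rho_\tau(u)=u\{\tau-I(u<0)\}$, put
$$L_n(\beta)=\frac1n\sum_{i=1}^n\rho_\tau(y_i-\langle x_i,\beta\rangle),\qquad L_w(\beta)=\sum_{i=1}^nw_i\rho_\tau(y_i-\langle x_i,\beta\rangle).$$

A *model* is a proper, convex, lower semicontinuous function $J:\Theta\to(-\infty,\infty]$. Its finite values define a penalty, and its infinite values define constraints. For example, penalized splines restricted to $\Theta$ correspond to a $J$ that is quadratic on a spline space and infinite elsewhere.

Let $\hat\beta_J$ and $\tilde\beta_J$ minimize $L_n+J$ and $L_w+J$ over $\Theta$. The error of the subsample is
$$\mathcal E_\tau(w)=\sup_J\int_0^1\{\tilde\beta_J(t)-\hat\beta_J(t)\}^2\,\mathrm dt, \tag{2}$$
where the supremum also runs over all minimizers. Our lower bounds use only strictly convex objectives, so they do not rely on ties.

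**Remark 1.** Some uniformity in $J$ is needed for the question to be meaningful. For one prescribed model on a $p$-dimensional space, Carathéodory's theorem gives $p$ weighted points that reproduce the full data optimality condition exactly. The supremum in (2) also covers models chosen after the subsample has been inspected.

### 2.3 Assumptions

**Assumption 1.** For some $a>1$, $X=\sum_jj^{-a/2}\xi_j\phi_j$. The scores $\xi_j$ are independent and centered, with $|\xi_j|\le C_1$ and $\mathrm E\xi_j^2\ge1/C_1$.

Throughout, $s=d+a/2$, so that $s>3/2$. For $\beta\in\Theta$ we have $|\langle X,\beta\rangle|\le M:=C_1(\sum_jj^{-2s})^{1/2}$.

**Assumption 2.** The conditional density of $Y$ given $X$ is at most $C_2$ everywhere and at least $1/C_2$ on $[-M,M]$.

**Assumption 3.** As $r\to\infty$, $r/n\to0$ and $n\le r^A$ for a fixed $A$.

**Remark 2.** Assumption 1 makes the curves bounded in $L^2$, as in Yan et al. (2022), and has the eigenvalue decay used by Hall and Horowitz (2007) and Kato (2012). Assumption 2 holds in (1) for normal or Cauchy errors, also after multiplication by a scale function bounded away from zero and infinity.

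**Remark 3.** We do not use the rates stated by Yan et al. (2022). Their Lemma 1 asserts that the design matrix for $N$ normalized B-splines $B_k$ has all its eigenvalues of order $1/N$. However, $\sum_k\langle x,B_k\rangle^2\le\|x\|_2^2\max_k\int B_k=O(1/N)$ for bounded curves. The trace of that matrix is therefore $O(1/N)$, and its smallest eigenvalue is $O(1/N^2)$. This ill-posedness is why $a$ enters our rates.

## 3 The optimal subsampling rate

### 3.1 Lower bounds for arbitrary subsamples

We begin with a bound that holds for all subsamples at once.

**Theorem 1.** Under Assumptions 1–3, for each $\tau\in(0,1)$ there is $c>0$ such that, with probability tending to one, every subsample $w$ of size $r$ satisfies
$$\mathcal E_\tau(w)\ge c\,r^{-2d/(2d+a+1)}(\log r)^{-d}.$$

One may suspect that this bound comes from unusual penalties. In fact criteria of the usual ridge form suffice. Let $\mathcal E^{(2)}_\tau(w)$ be (2) with the supremum restricted to those $J$ that equal a positive definite quadratic form on $V\cap\Theta$ and are infinite elsewhere, where $V$ is a linear space of dimension at most two.

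**Theorem 2.** Suppose that Assumptions 1–3 hold, that (1) holds with $\beta_0\in\Theta\setminus\{0\}$ and $\epsilon$ independent of $X$, and that $r(\log r)^{s+1/2}=o(n)$. Then the conclusion of Theorem 1 holds for $\mathcal E^{(2)}_\tau(w)$.

### 3.2 Optimal weights

We now construct weights that attain the bound. They use the basis $\{\phi_j\}$ and the constants $a,d,C_1$, but not $\tau$ or the conditional density. Put
$$K=\big\lceil r^{1/(2s+1)}(\log r)^{1/2}\big\rceil,\qquad \gamma=\frac1{6(2s+1)},\qquad m=\lceil c_0\log r\rceil,$$
where $c_0>0$ is a sufficiently small constant depending on $s$ and $C_1$.

First we divide the observations into cells. For $j\le m$, let $\bar\xi_j$ be $\xi_j$ rounded to the nearest multiple of $(j/m)^s$, and let $\bar\xi_j=0$ for $j>m$. Let $\bar y$ be $y$ clipped to $[-M-1,M+1]$ and then rounded to the nearest multiple of $m^{-s-1/2}$. The *cell* of an observation is $(\bar y,\bar\xi_1,\dots,\bar\xi_m)$.

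Next we attach to each observation the two vectors in $\ell^2$
$$U=\big((m/j)^s(\xi_j-\bar\xi_j)\big)_{j\ge1},\qquad Z=\big(\min\{1,(K/j)^s\}\,\xi_j\big)_{j\ge1},$$
and define $n\times n$ matrices by
$$G_{il}=I(z_i\text{ and }z_l\text{ share a cell})\,e^{\langle U_i,U_l\rangle}\langle Z_i,Z_l\rangle,\qquad \Pi=G(G+nr^{-2\gamma}I_n)^{-1}.$$

Finally, we draw $r$ observations uniformly without replacement. With $R_i\in\{0,1\}$ indicating whether $z_i$ is drawn, the weights are
$$w_i^{\rm cal}=\frac{R_i}r\,(1-\alpha_i)_+,\qquad \alpha_i=\sum_{l=1}^n\Pi_{il}\Big(\frac{nR_l}r-1\Big). \tag{3}$$

**Theorem 3.** Under Assumptions 1–3, $\max_i|\alpha_i|=o_P(1)$ and
$$\sup_{0<\tau<1}\mathcal E_\tau(w^{\rm cal})=O_P\big\{r^{-2d/(2d+a+1)}(\log r)^{-d}\big\}.$$

Theorems 1 and 3 give the exact order. They also show that a careful choice of points cannot improve it. Uniformly chosen points suffice, and each weight needs only a vanishing relative correction.

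### 3.3 Non-informative subsampling

We call $w$ *non-informative* if it is conditionally independent of $(y_1,\dots,y_n)$ given $(x_1,\dots,x_n)$. This includes uniform sampling, leverage sampling and the L-optimal scheme of Yan et al. (2022). It also includes their A-optimal scheme with the true densities and a fixed smoothing parameter.

**Theorem 4.** Under Assumptions 1–3, for each $\tau\in(0,1)$ there is $c>0$ such that every sequence of non-informative subsamples of size $r$ satisfies
$$\liminf_{r\to\infty}\mathrm P\big\{\mathcal E_\tau(w)\ge c\,r^{-2d/(2d+a+1)}\big\}\ge c.$$
The uniform weights $w_i=R_i/r$ satisfy $\sup_\tau\mathcal E_\tau(w)=O_P\{r^{-2d/(2d+a+1)}\}$.

Thus the best non-informative rate can be improved by the factor $(\log r)^d$, and by no more. Equivalently, the optimal rate is the uniform sampling rate with $r$ replaced by $r(\log r)^{d+(a+1)/2}$.

## 4 Comparison with functional mean regression

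Infinite dimension alone does not force the gain to be logarithmic. Define $\mathcal E^{\rm LS}(w)$ as in (2), with $\rho_\tau(u)$ replaced by $u^2$.

**Theorem 5.** Suppose that Assumptions 1 and 3 hold and $\mathrm E|Y|<\infty$. Then there is a subsample of size $r$ with $\mathcal E^{\rm LS}(w)=O_P(r^{-\nu})$ for every $\nu<d\{1-1/(2s)\}$.

Since $s>3/2$, this exponent exceeds $2d/(2s+1)$. For example, $a=d=2$ gives the following errors.

| Loss | Subsample | Error |
|---|---|---|
| Quantile | uniform, or best non-informative | order $r^{-4/7}$ |
| Quantile | best of all | order $r^{-4/7}(\log r)^{-2}$ |
| Squared | best of all | at most $r^{-5/3+o(1)}$ |

## 5 Conclusions

Under Assumptions 1–3, we have found the exact order of accuracy of a subsample that must serve all convex models in functional quantile regression. Optimizing non-informative probabilities can change at most the constant. Using the responses gains exactly the factor $(\log r)^d$.

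The lower bounds concern minimizers of a weighted loss with the same penalty as the full data fit. They do not cover procedures that return to the full data for each model. The weights (3) establish what is statistically attainable, and we make no claim that they are cheap to compute. Unbounded scores, including Gaussian ones, and data sets of superpolynomial size are outside our theorems. These cases and the sharp constants remain open.

## Appendix A: Proofs for theoretical results

We write $P$ for the law of $(X,Y)$, $P_n$ for the empirical measure, $P_w$ for the measure with mass $w_i$ at $z_i$, and $P_r$ for the empirical measure of the uniform subsample. Unconditionally, that subsample consists of $r$ independent draws from $P$. The constants $c,C>0$ may change from line to line and never depend on $r$, $n$ or $w$. Outer probabilities are used where needed. Put
$$h=(\log r)^{-s-1/2},\qquad K_0=\lceil r^{1/(2s+1)}\rceil,\qquad \delta=r^{-4\gamma}.$$
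Then $Kh/r\asymp K^{-2s}$, $K_0/r\asymp K_0^{-2s}$, $K=o(r^{1/4})$ and $K_0^{-d}=o(\delta)$.

For an integer $k$, let $\kappa_j=\min\{1,(k/j)^s\}$ and $Z=(\kappa_j\xi_j)_j$. This agrees with Section 3.2 when $k=K$. We have $\sum_j\kappa_j\le Ck$ and $\|Z\|^2\le Ck$. For a slope $v$, set $\bar v=(j^{-a/2}v_j/\kappa_j)_j$, $|v|_k=\|\bar v\|$ and $\|v\|_X^2=\sum_jj^{-a}v_j^2$. Then
$$\langle X,v\rangle=\langle Z,\bar v\rangle,\qquad k^{-a}\|v\|_2^2\le|v|_k^2\le\|v\|_X^2+k^{-2s}\|v\|_d^2. \tag{A1}$$

Let $\chi_\beta=I(Y<\langle X,\beta\rangle)$ and $\psi_\beta=\tau-\chi_\beta$. Then $-P_w(\psi_\beta X)$ is a subgradient of $L_w$ at $\beta$, and
$$L_w(\beta+v)-L_w(\beta)=-\int_0^1P_w(\psi_{\beta+tv}\langle X,v\rangle)\,\mathrm dt. \tag{A2}$$
The same holds for $L_n$ and $P_n$. Conditioning on $X$ and using Assumptions 1 and 2, we get
$$c\|v\|_X^2\le P\{(\chi_{\beta+v}-\chi_\beta)\langle X,v\rangle\}\le C\|v\|_X^2\qquad(\beta,\beta+v\in\Theta). \tag{A3}$$

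We use two published inequalities. Consider a class of functions with $|f|\le B$ and $Pf^2<\sigma^2$. Let $W=\sup_f|(P_N-P)f|$ for $N$ independent observations, and let $\mathcal H=\int_0^\sigma\{1+\log N_{[\,]}(u)\}^{1/2}\mathrm du$, where $N_{[\,]}$ is the $L^2(P)$ bracketing number. Lemma 3.4.2 of van der Vaart and Wellner (1996) and Proposition 3.1 of Giné et al. (2000) give, for $q\ge2$,
$$\mathrm EW\le C\Big(\frac{\mathcal H}{\sqrt N}+\frac{B\mathcal H^2}{\sigma^2N}\Big),\qquad (\mathrm EW^q)^{1/q}\le C\Big(\mathrm EW+\sigma\sqrt{\frac qN}+\frac{Bq}N\Big). \tag{A4}$$

A convex function of a sample sum has no larger expectation without replacement than with replacement (Hoeffding, 1963, Theorem 4, whose proof also applies to vectors). Hence, for a Hilbert space valued function $F$ and conditionally on the data,
$$\big\{\mathrm E\|(P_r-P_n)F\|^q\big\}^{1/q}\le C\bigg\{\sqrt{\frac{P_n\|F\|^2}r}+\sqrt{\frac{q\|P_n(F\otimes F)\|_{\rm op}}r}+\frac{q\max_i\|F(z_i)\|}r\bigg\}. \tag{A5}$$
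The same bound, multiplied by $e$, controls the expected maximum over $e^q$ functions that each satisfy it.

**Lemma 1.** Let $k\in\{K_0,K\}$ and $N\in\{r,n\}$.

(i) Uniformly over $\beta,\beta'\in\Theta$ with $\|\beta-\beta'\|_2\le\delta$,
$$\|(P_N-P)\{(\chi_\beta-\chi_{\beta'})Z\}\|=o_P(k^{-s}),\qquad P_N|\chi_\beta-\chi_{\beta'}|=O_P(\delta).$$

(ii) $\sup_{\beta\in\Theta,\,\tau}\|(P_N-P)(\psi_\beta Z)\|=O_P(\sqrt{k/N})$.

(iii) $\|(P_N-P)(Z\otimes Z)\|_{\rm op}=O_P(k/\sqrt N)$. This part holds for any $k$ and needs only Assumption 1.

*Proof.* The ellipsoid $\Theta$ has a $u^2$-net in $L^2$ with log-cardinality at most $Cu^{-2/d}$. For $b$ in the net, the functions $I(Y<\langle X,b\rangle\pm Cu^2)$ form brackets for $\{\chi_\beta\}$ of size $O(u)$. So the classes $\{(\chi_\beta-\chi_{\beta'})\xi_j\}$ and $\{|\chi_\beta-\chi_{\beta'}|\}$ have bracketing entropy at most $Cu^{-2/d}$, uniformly in $j$.

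If $\|\beta-\beta'\|_2\le\delta$, then $P|\chi_\beta-\chi_{\beta'}|\le C\delta$. Apply (A4) with $\sigma^2=C\delta$, $\mathcal H\le C\sigma^{1-1/d}$ and $q=2$. Since $N\delta^2\ge1$, this gives $\mathrm EW^2\le C\delta^{1-1/d}/N$ for each class. The second claim of (i) follows. Summing over $j$ with weights $\kappa_j^2$ gives the bound $Ck\delta^{1-1/d}/N=o(k^{-2s})$, which proves the first claim.

The same argument with $\delta$ replaced by $1$ and $\beta'=0$, together with the variance bounds for $Z$ and $\chi_0Z$, proves (ii). For (iii), the expected squared Hilbert–Schmidt norm is at most $\mathrm E\|Z\|^4/N$. ∎

The next lemma reduces the problem to the quantile score. Define
$$\Delta_\tau(w)=\sup_{\beta\in\Theta}\|(P_w-P_n)(\psi_\beta Z)\|,\qquad S_w(b)=(P_w-P_n)\{\psi_b\,(\xi_1,\dots,\xi_k)^T\}.$$

**Lemma 2.** Let $k\in\{K_0,K\}$ and $c_1>0$. There are constants $c_2,C_3>0$ such that, with probability tending to one, the following hold for all $w$ and $\tau$.

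(i) If $\Delta_\tau(w)\le c_1k^{-s}$, then $\mathcal E_\tau(w)\le C_3k^{-2d}$.

(ii) If $\|S_w(b)\|\ge c_1k^{-s}$ for some $b$ with $\|b\|_d\le1/2$, then $\mathcal E_\tau(w)\ge c_2k^{-2d}$.

*Proof.* By (A3) and Lemma 1(i), with probability tending to one,
$$c\|v\|_X^2-o(k^{-s})|v|_k\le P_n\{(\chi_{\beta+v}-\chi_\beta)\langle X,v\rangle\}\le C\|v\|_X^2+o(k^{-s})|v|_k \tag{A6}$$
uniformly over $\beta,\beta+v\in\Theta$ with $\|v\|_2\le\delta$.

(i) Fix $J$, put $Q=L_n+J$, and let $\hat\beta\ne\tilde\beta$ be the two fits. The optimality of $\tilde\beta$ and (A2) give $Q(\tilde\beta)-Q(\hat\beta)\le c_1k^{-s}|\tilde\beta-\hat\beta|_k$. Let
$$v=\min\{1,\delta/\|\tilde\beta-\hat\beta\|_2\}\,(\tilde\beta-\hat\beta).$$
By the convexity of $Q$, the inequality $Q(\hat\beta)\le Q(\hat\beta+v/2)$ and the convexity of $J$,
$$c_1k^{-s}|v|_k\ge Q(\hat\beta+v)-Q(\hat\beta)\ge L_n(\hat\beta+v)-2L_n(\hat\beta+v/2)+L_n(\hat\beta).$$
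By (A2) and (A6), the right side is at least $c\|v\|_X^2-o(k^{-s})|v|_k$. As $\|v\|_d\le2$, (A1) yields $|v|_k\le Ck^{-s}$ and then $\|v\|_2\le Ck^{-d}<\delta$. Hence $v=\tilde\beta-\hat\beta$, and (i) follows.

(ii) Choose a unit vector $\bar u\in\mathbb R^k$ with $\bar u_k^2=1/2$ and $\sigma:=\langle S_w(b),\bar u\rangle\ge\|S_w(b)\|/\sqrt2$. The slope $u=\sum_{j\le k}j^{a/2}\bar u_j\phi_j$ satisfies
$$\|u\|_X=|u|_k=1,\qquad \|u\|_d\le k^s,\qquad k^a/2\le\|u\|_2^2\le k^a.$$
The segment $\{b+tu:|t|\le k^{-s}/2\}$ therefore lies in $\Theta$. On it put
$$J(b+tu)=tP_w(\psi_b\langle X,u\rangle)+t^2/2,$$
and let $J=\infty$ elsewhere. The subsample fit is $b$.

The full data objective has at $t$ the subgradient $\sigma+t+P_n\{(\chi_{b+tu}-\chi_b)\langle X,u\rangle\}$. By (A6), this is at least $\sigma-C|t|-o(k^{-s})$, which is positive for $|t|\le ck^{-s}$. So the full data fit has $|t|\ge ck^{-s}$, and $\mathcal E_\tau(w)\ge ck^{a-2s}=ck^{-2d}$. ∎

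The lower bounds rest on the following fact: the jumps of well separated half-spaces cannot cancel, whatever their coefficients.

**Lemma 3.** Let $n\ge2$ and $p\ge6\log n$. Let $\theta_1,\dots,\theta_n\in\mathbb R^p$ be unit vectors with $|\langle\theta_i,\theta_l\rangle|\le1/2$ for $i\ne l$. For real numbers $t_i$ and vectors $v_0,\dots,v_n$ in a Euclidean space, put $F(\omega)=v_0+\sum_{i\ge1}v_iI(\langle\theta_i,\omega\rangle>t_i)$. Then, for an absolute constant $c>0$,
$$\sup_{\|\omega\|<2\sqrt p}\|F(\omega)\|^2\ge\frac c{\sqrt{\log n}}\sum_{i:\,|t_i|\le1}\|v_i\|^2.$$

*Proof.* Denote the left side by $\Lambda^2$. Terms with $|t_i|\ge2\sqrt p$ are constant on the ball, so we may absorb them into $v_0$. Each remaining hyperplane contains a point of the ball that lies on no other hyperplane. Crossing it there shows that $\|v_i\|\le2\Lambda$. Thus $\|F\|\le(2n+1)\Lambda$ on all of $\mathbb R^p$. For standard Gaussian $\omega$ we have $\mathrm P(\|\omega\|\ge2\sqrt p)\le e^{-p/2}\le n^{-3}$, and so $\mathrm E\|F(\omega)\|^2\le5\Lambda^2$.

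Expand $I(u>t)=\sum_jb_j(t)\mathrm{He}_j(u)$ in orthonormal Hermite polynomials. Different degrees are orthogonal, and
$$\mathrm E\{\mathrm{He}_j(\langle\theta_i,\omega\rangle)\mathrm{He}_j(\langle\theta_l,\omega\rangle)\}=\langle\theta_i,\theta_l\rangle^j.$$
For $j\ge\ell:=\lceil\log_2(2n)\rceil$, this matrix has unit diagonal and absolute off-diagonal row sums at most $1/2$. Its eigenvalues are then at least $1/2$, and
$$\mathrm E\|F(\omega)\|^2\ge\frac12\sum_i\|v_i\|^2\sum_{j\ge\ell}b_j(t_i)^2.$$

It remains to bound the inner sum for $|t|\le1$. Let $T(u)=\sum_j(1-e^{-uj})b_j(t)^2$. This equals $\mathrm P(N_1>t,N_2\le t)$ for standard normal variables with correlation $e^{-u}$. Differentiating in the correlation gives
$$T(u)=\int_{e^{-u}}^1\frac{e^{-t^2/(1+\varrho)}}{2\pi\sqrt{1-\varrho^2}}\,\mathrm d\varrho\asymp\sqrt u\qquad(0<u\le1).$$
For $j<\ell$ and $0<\varepsilon<1$ we have $1-e^{-\varepsilon j/\ell}\le2\varepsilon(1-e^{-j/\ell})$. Therefore
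$$\sum_{j\ge\ell}b_j(t)^2\ge T(\varepsilon/\ell)-2\varepsilon T(1/\ell)\ge(c\sqrt\varepsilon-C\varepsilon)\ell^{-1/2}.$$
A small fixed $\varepsilon$ completes the proof. ∎

To apply Lemma 3, fix $t_0\in(0,1/8]$ and a slope $b_*=\pm j_0^{-d}\phi_{j_0}$ for some $j_0$. Let $p=\lceil C_4\log n\rceil$ with $C_4$ large, and let $\sigma_p=2^{-s-3}p^{-s-1/2}$. Define
$$\mathcal B=\Big\{tb_*+\sigma_p\sum_{p<j\le2p}j^{a/2}\omega_{j-p}\phi_j:\ t_0\le t\le2t_0,\ \|\omega\|<2\sqrt p\Big\}.$$
Every $b\in\mathcal B$ has $\|b\|_d\le1/2$ and $\|b-tb_*\|_2\le p^{-d}$. Let $\mathcal I$ be the set of $i$ with $\chi_{t_0b_*}(z_i)\ne\chi_{2t_0b_*}(z_i)$. Then
$$P_w\{(\psi_{t_0b_*}-\psi_{2t_0b_*})\langle X,b_*\rangle\}=\sum_{i\in\mathcal I}w_i|\langle x_i,b_*\rangle|\le C_1\sum_{i\in\mathcal I}w_i. \tag{A7}$$
With $P$ in place of $P_w$, the left side is a positive constant by (A3).

**Lemma 4.** With probability tending to one, $\sum_{k/2<j\le k}\xi_{ij}^2\ge ck$ for all $i\le n$ and $k\in\{K_0,K\}$, and all Euclidean vectors $v_1,\dots,v_n$ satisfy
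$$\sup_{b\in\mathcal B}\Big\|\sum_{i=1}^nv_i\psi_b(z_i)\Big\|^2\ge ch\sum_{i\in\mathcal I}\|v_i\|^2.$$

*Proof.* Let $\eta_i=(\xi_{ij})_{p<j\le2p}$. Hoeffding's inequality and a union bound give the first claim. For large $C_4$ they also give $\|\eta_i\|^2\ge p/(2C_1)$ and $|\langle\eta_i,\eta_l\rangle|\le p/(4C_1)$ for all $i\ne l$.

On this event, Lemma 3 applies for each fixed $t$, with
$$\theta_i=\frac{\eta_i}{\|\eta_i\|},\qquad t_i=\frac{y_i-t\langle x_i,b_*\rangle}{\sigma_p\|\eta_i\|}.$$
If $i\in\mathcal I$, the numerator of $t_i$ vanishes at some point of $[t_0,2t_0]$. Its slope in $t$ is bounded, and the denominator is at least $cp^{-s}$. So $|t_i|\le1$ on a subinterval of length at least $cp^{-s}$. Averaging Lemma 3 over $t\in[t_0,2t_0]$ gives the claim with the factor $cp^{-s}(\log n)^{-1/2}$. By Assumption 3, this is at least $ch$. ∎

We now prove Theorems 1–5 in order.

**Proof of Theorem 1.** Take $b_*=\phi_1$ and $t_0=1/8$. If $\sup_{\mathcal B}\|S_w\|\le k^{-s}$, then replacing $P_w$ by $P_n$ changes the left side of (A7) by at most $2k^{-s}$. By the law of large numbers, there is thus $c_*>0$ such that, with probability tending to one, for all $w$ and $k\in\{K_0,K\}$,
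$$\sup_{b\in\mathcal B}\|S_w(b)\|\le k^{-s}\quad\Longrightarrow\quad\sum_{i\in\mathcal I}w_i\ge c_*. \tag{A8}$$

Let $k=K$. If the premise of (A8) fails, Lemma 2(ii) gives the result. Otherwise, the Cauchy–Schwarz inequality over the at most $r$ indices of $\mathcal I$ with $w_i>0$ gives
$$\sum_{i\in\mathcal I}(w_i-1/n)^2\ge(c_*-r/n)^2/r\ge c/r.$$
Apply Lemma 4 with $v_i=(w_i-1/n)(\xi_{i1},\dots,\xi_{iK})^T$. It yields $\sup_{\mathcal B}\|S_w\|^2\ge cKh/r\ge cK^{-2s}$, and Lemma 2(ii) gives $\mathcal E_\tau(w)\ge cK^{-2d}$. None of the events used depends on $w$. Finally, $K^{-2d}\asymp r^{-2d/(2d+a+1)}(\log r)^{-d}$. ∎

**Proof of Theorem 2.** Let $k=K$. Since $P(\psi_{\beta_0}X)=0$, (A3) gives $P(\psi_0\langle X,\beta_0\rangle)>0$. We can therefore choose $b_*$ with $P(\psi_0\langle X,b_*\rangle)>0$. The map $(\beta,v)\mapsto P(\psi_\beta\langle X,v\rangle)$ is Lipschitz on $\Theta^2$ in the $L^2$ norm. So, for small $t_0$ and large $r$,
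$$g(b):=P(\psi_b\langle X,b\rangle)\in[c,C]\qquad(b\in\mathcal B).$$
By Lemma 1(ii), uniformly over $b\in\mathcal B$ and $\beta\in\Theta$ with $\|\beta-b\|_2\le2K^{-d}$,
$$P_n(\psi_\beta\langle X,b\rangle)=g(b)+o_P(1). \tag{A9}$$
It suffices to consider $w$ with $\mathcal E^{(2)}_\tau(w)\le K^{-2d}$. All remainders below are uniform over such $w$.

*Step 1: one basis function.* For $b\in\mathcal B$, put
$$g_1(b)=P_w(\psi_b\langle X,b\rangle),\qquad \theta_\pm=1\pm\frac{2K^{-d}}{\|b\|_2},\qquad \lambda_\pm=\frac{P_n(\psi_{\theta_\pm b}\langle X,b\rangle)}{\theta_\pm}.$$
By (A9), $\lambda_\pm=g(b)+o_P(1)$, which is positive. On the line $\{\theta b\}$ with penalty $\lambda_\pm\theta^2/2$, the full data fit is $\theta_\pm b$. The subsample fit must then have $\theta>1$ for $\lambda_+$ and $\theta<1$ for $\lambda_-$.

The subsample objective has the subgradient $\lambda_\pm-g_1(b)$ at $\theta=1$. Hence $\lambda_+\le g_1(b)\le\lambda_-$, and $g_1(b)=g(b)+o_P(1)$ uniformly on $\mathcal B$. Using this at $t_0b_*$ and $2t_0b_*$ in (A7) gives $\sum_{\mathcal I}w_i\ge c$, and so $\sum_{\mathcal I}w_i^2\ge c/r$.

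*Step 2: two basis functions.* Apply Lemma 4 with $v_i=w_i(\xi_{ij})_{K/2<j\le K}$. It provides $b\in\mathcal B$ and $u\in\mathrm{span}\{\phi_j:K/2<j\le K\}$ with $\|u\|_X=1$ and
$$g_2:=P_w(\psi_b\langle X,u\rangle)\ge cK^{-s}.$$
Write $g_1=g_1(b)$. On $V=\mathrm{span}(b,u)$, use the positive definite form
$$J(\theta_1b+\theta_2u)=\frac{(g_1\theta_1+g_2\theta_2)^2}{2g_1}+\frac{\theta_2^2}2.$$
Its gradient at $(1,0)$ is $(g_1,g_2)$, so the subsample fit is $b$.

Let $\mathcal O=\{\beta\in V:\|\beta-b\|_2<\varepsilon K^{-d}\}$. As $b\perp u$ for large $r$, on $\mathcal O$ we have $\theta_1=1+o(1)$ and $|\theta_2|\le C\varepsilon K^{-s}$. Thus $\mathcal O\subset\Theta$ for small $\varepsilon$.

For $\beta\in\mathcal O$, let $v$ be the projection of $\beta-\beta_0$ on the coordinates $K/2<j\le K$. Since $\|\beta_0\|_d<\infty$, we have $\|v\|_X\le|\theta_2|+o(K^{-s})$. The centered variable $\langle X,u\rangle$ is independent of $(\epsilon,\langle X,\beta-\beta_0-v\rangle)$, and the distribution function of $\epsilon$ is Lipschitz. Therefore $|P(\psi_\beta\langle X,u\rangle)|\le C\|v\|_X$. By Lemma 1(ii) and $\sqrt{K/n}=o(K^{-s})$,
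$$|P_n(\psi_\beta\langle X,u\rangle)|\le\{C\varepsilon+o_P(1)\}K^{-s}.$$

Along the direction $u-(g_2/g_1)b$, the full data objective has the subgradient
$$\frac{g_2}{g_1}P_n(\psi_\beta\langle X,b\rangle)-P_n(\psi_\beta\langle X,u\rangle)+\theta_2\ge\{c-C\varepsilon-o_P(1)\}K^{-s},$$
where we used (A9). For small $\varepsilon$, this is positive throughout the relatively open set $\mathcal O$. So the full data fit lies outside $\mathcal O$, and $\mathcal E^{(2)}_\tau(w)\ge\varepsilon^2K^{-2d}$. ∎

**Proof of Theorem 3.** Let $k=K$ and $w=w^{\rm cal}$. By Lemma 2(i), it suffices to show that $\sup_\tau\Delta_\tau(w)=O_P(\sqrt{Kh/r})$. Since $\Delta_\tau(w)$ is convex in $\tau$, we need only treat $\tau\in\{0,1\}$. By Lemma 1(iii), we may assume that $P_n(Z\otimes Z)$ and $P_r(Z\otimes Z)$ have bounded operator norms. Let $\mathcal N\subset\Theta$ be a $\delta$-net in $L^2$ with $\log|\mathcal N|\le C\delta^{-1/d}$. For large $r$, this is at most $q:=r^{4\gamma}$.

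*Step 1: smoothing the jump.* Let $H(t)=\frac12+\frac1\pi\int_0^t\frac{\sin u}u\,\mathrm du$. This entire function satisfies $|H(t)-I(t>0)|\le C/(1+|t|)$. All its derivatives are bounded by $1$ on the real line, because $H'(t)=\frac1\pi\int_0^1\cos(ut)\,\mathrm du$. Define
$$\bar\psi_\beta=\tau-H\big\{m^{s+1/2}(\langle x,\beta\rangle-\bar y)\big\}.$$
Let $y^c$ be the clipped response. Clipping does not change $\chi_\beta$, and $m^{-s-1/2}\asymp h$. Hence
$$|\psi_\beta-\bar\psi_\beta|\le\frac C{1+|\langle x,\beta\rangle-y^c|/h}.$$
This is at most $Ch$ when $y^c\ne y$. Together with the upper density bound, it gives $P(\psi_\beta-\bar\psi_\beta)^2\le Ch$. Since $q/n=o(h^2)$, Hoeffding's inequality shows that, with probability tending to one,
$$\max_{\beta\in\mathcal N}P_n(\psi_\beta-\bar\psi_\beta)^2\le Ch. \tag{A10}$$

*Step 2: a linear representation.* We have $\|U\|^2\le Cm$. Since $m^m/m!\le e^m$, the number of cells is at most
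$$Cm^{s+1/2}\prod_{j\le m}C(m/j)^s\le e^{Cm}.$$
Let $\Psi=e_{\rm cell}\otimes(U^{\otimes l}/\sqrt{l!})_{l\ge0}$, where the vectors $e_{\rm cell}$ are orthonormal. Then $\|\Psi\|^2=e^{\|U\|^2}\le e^{Cm}$.

Put $\beta^\circ=(j^d\beta_j)_j$, which has norm at most one for $\beta\in\Theta$. Then
$$m^{s+1/2}(\langle x,\beta\rangle-\bar y)=t_{\rm cell}(\beta)+\sqrt m\,\langle U,\beta^\circ\rangle,$$
where $t_{\rm cell}(\beta)$ depends on the observation only through its cell. Expanding $H$ at $t_{\rm cell}(\beta)$ gives $\bar\psi_\beta=\langle\Psi,v_\beta\rangle$, where each cell contributes at most $C\sum_lm^l/l!=Ce^m$ to $\|v_\beta\|^2$. For small $c_0$ and large $r$, we conclude that
$$\|\Psi\|^2\le r^\gamma,\qquad \sup_{\beta\in\Theta}\|v_\beta\|^2\le r^\gamma. \tag{A11}$$

*Step 3: the weights.* Put
$$\Phi=\Psi\otimes Z,\qquad \Gamma=P_n(\Phi\otimes\Phi),\qquad \mu=r^{-2\gamma},\qquad \varphi=(\Gamma+\mu)^{-1/2}\Phi.$$
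Then $P_n(\varphi\otimes\varphi)$ has operator norm at most one, and $\|\varphi\|^2\le D:=CKr^{3\gamma}$. Moreover, $G_{il}=\langle\Phi_i,\Phi_l\rangle$ and $\Pi_{il}=\langle\varphi_i,\varphi_l\rangle/n$. Thus $\alpha_i=\langle\varphi_i,\zeta\rangle$ with $\zeta=(P_r-P_n)\varphi$.

Apply (A5) to $\varphi$ with moment order $2$, and to the $n$ functions $\langle\varphi_i,\varphi\rangle$ with moment order $\log n$. As $D\log n=o(r)$, we get
$$\|\zeta\|=O_P\big(\sqrt{D/r}\big),\qquad \max_i|\alpha_i|=O_P\big(\sqrt{D\log n/r}\big)=o_P(1). \tag{A12}$$
So the positive part in (3) is inactive with probability tending to one.

For a function $F$ on the data, $\Pi F=\{P_n(F\otimes\varphi)\}\varphi$. Writing $F^\perp=F-\Pi F$, we obtain the identity
$$(P_w-P_n)F=(P_r-P_n)F^\perp-\{(P_r-P_n)(F\otimes\varphi)\}\zeta. \tag{A13}$$

*Step 4: points of the net.* Let $F=\psi_\beta Z$ with $\beta\in\mathcal N$. The map $f\mapsto f^\perp$ is a contraction on $L^2(P_n)$. For $f=\langle\Phi,v\rangle$, we have $f^\perp=\mu\langle\Phi,(\Gamma+\mu)^{-1}v\rangle$, and so $P_n(f^\perp)^2\le\mu\|v\|^2$.

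The $j$th coordinate of $\bar\psi_\beta Z$ has this form with $\|v\|=\|v_\beta\|$, and it is also bounded by $C\kappa_j$. By (A11), its residual has mean square at most $\min(r^{-\gamma},C\kappa_j^2)\le Cr^{-\gamma/2}\kappa_j$. Summing over $j$ and using (A10),
$$P_n\|F^\perp\|^2\le CKr^{-\gamma/2}+2P_n\{(\psi_\beta-\bar\psi_\beta)^2\|Z\|^2\}\le CKh.$$

The contraction property also gives $\|P_n(F^\perp\otimes F^\perp)\|_{\rm op}\le C$. The Cauchy–Schwarz inequality gives $\|P_n(F\otimes\varphi)\|_{\rm op}\le C$, whence $\|F^\perp\|\le C\sqrt D$. By (A5), uniformly on $\mathcal N$, the first term of (A13) is
$$O_P\big(\sqrt{Kh/r}+\sqrt{q/r}+q\sqrt D/r\big)=O_P\big(\sqrt{Kh/r}\big).$$
Here we used $4\gamma<1/(2s+1)$ and $11\gamma<1$.

For the second term, apply (A5) in the Hilbert–Schmidt norm, in which $\|F\otimes\varphi\|^2\le CKD$. With (A12), the squared norm of that term is, uniformly on $\mathcal N$,
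$$O_P\Big(\frac{qKD^2}{r^2}\Big)=O_P\Big(\frac Kr\,K^2r^{10\gamma-1}\Big)=o_P\Big(\frac{Kh}r\Big),$$
because $K^2=o(r^{1/2})$ and $10\gamma<1/2$.

*Step 5: other points.* For $\beta\in\Theta$, take $\beta'\in\mathcal N$ within distance $\delta$ and put $f=\chi_\beta-\chi_{\beta'}$. Then
$$(P_w-P_n)(fZ)=(P_r-P_n)(fZ)-P_r(\alpha fZ).$$
The first term is uniformly $o_P(K^{-s})$ by Lemma 1(i). By the Cauchy–Schwarz inequality, Lemma 1(i) and (A12), the squared norm of the second is at most
$$\max_i\alpha_i^2\cdot P_r|f|\cdot\|P_r(Z\otimes Z)\|_{\rm op}=O_P\Big(\frac{D\delta\log n}r\Big)=O_P\Big(\frac Kr\,r^{-\gamma}\log n\Big).$$
This is $o_P(Kh/r)$. Steps 4 and 5 give the required bound on $\Delta_\tau(w)$. ∎

**Proof of Theorem 4.** Let $k=K_0$. For uniform weights, Lemma 1(ii) gives $\sup_\tau\Delta_\tau(w)=O_P(\sqrt{k/r})=O_P(k^{-s})$, and Lemma 2(i) applies.

Now let $w$ be non-informative. If $\sum_iw_i<c_*$, then (A8) and Lemma 2(ii) give the bound outside an event of vanishing probability. Otherwise put $v_i=(w_i-1/n)(\xi_{i1},\dots,\xi_{ik})^T$. As in the proof of Theorem 1, $\Sigma:=\sum_i\|v_i\|^2\ge ck/r$ on the first event of Lemma 4, which involves only the curves.

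Condition on the curves and on $w$. The variables $I(y_i<0)$ are then independent, with means in $[c,1-c]$ by Assumption 2. Let $S'$ be a conditionally independent copy of $S=S_w(0)$. Then $S-S'=\sum_i\varepsilon_iv_i$, where the $\varepsilon_i\in\{0,\pm1\}$ are independent and symmetric with $\mathrm E\varepsilon_i^2\ge c$. Hence
$$\mathrm E\|S-S'\|^2\ge c\Sigma,\qquad \mathrm E\|S-S'\|^4\le3\Sigma^2.$$
By the Paley–Zygmund and triangle inequalities, $\|S\|^2\ge c\Sigma\ge ck^{-2s}$ with conditional probability at least $c$. Lemma 2(ii) completes the proof. ∎

**Proof of Theorem 5.** Let $N=\lfloor r/(3\log r)\rfloor$. Consider the functions $1$, $|Y|$, $Y\xi_j$ for $j\le N$, and $\xi_j\xi_l$ for $jl\le N$. For large $r$ there are at most $r$ of them. Carathéodory's theorem for cones gives a subsample of size $r$ for which $P_w$ and $P_n$ agree on all these functions.

Expanding the square and applying the Cauchy–Schwarz inequality gives
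$$\sup_{\beta\in\Theta}|(L_w-L_n)(\beta)-(L_w-L_n)(0)|\le C(1+P_n|Y|)\Big\{\sum_{jl>N}(jl)^{-2s}\Big\}^{1/2}=O_P\big(N^{1/2-s}\sqrt{\log N}\big).$$
For $0<\nu<d\{1-1/(2s)\}$, let $k=\lceil r^{\nu/(2d)}\rceil$. The last bound is then $O_P(k^{-2s})$, and $k=o(\sqrt n)$.

Let $v=\tilde\beta_J-\hat\beta_J$. The second difference argument of Lemma 2(i) gives $P_n\langle X,v\rangle^2=O_P(k^{-2s})$, uniformly in $J$. Lemma 1(iii) then yields $c\|v\|_X^2\le O_P(k^{-2s})+o_P(1)|v|_k^2$. By (A1), $|v|_k^2=O_P(k^{-2s})$ and $\|v\|_2^2=O_P(k^{-2d})=O_P(r^{-\nu})$. ∎
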